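# Optimal Scorers for Bipartite Ranking: a Symmetry Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon and Williamson (2016) characterised the Bayes-optimal scorers for bipartite ranking, and deduced conditions under which four different risks lead to the same pair-scorer. We give a short, self-contained proof of this characterisation. Swapping the two instances in a pair settles the 0-1 loss, and shows which differentiable links give decomposable optimal pair-scorers. The same swap and Jensen's inequality settle the $p$-norm push with exponential loss, whenever class-probabilities lie strictly between 0 and 1. For differentiable convex margin losses with negative slope at the origin, optimality reduces to the equality of two marginals. Our proof removes the finiteness assumption on the instance space for the push. It also replaces boundedness of the loss derivative by an integrability condition that every minimiser satisfies.

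**Keywords:** bipartite ranking, Bayes-optimality, proper composite losses, $p$-norm push

## 1. The Problem of Identifying Optimal Scorers

A bipartite ranker assigns real scores to instances, and is penalised when a random positive instance fails to outscore a random negative one. Learning algorithms replace this penalty by a surrogate loss on the difference of the two scores. To know what such an algorithm estimates, one must relate the minimisers of its risk to the class-probability function $\eta$. The obstacle is that each score interacts with all the others.

The main result of Menon and Williamson (2016), henceforth MW, describes these minimisers. It is spread over the statements listed in Table 1, and culminates in an equivalence between four risks. We prove all of these statements, using only elementary convexity and the basic theorems of integration.

- We obtain the decomposable case from a single identity (§3). This streamlines the known argument.
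- We treat convex margin losses without a vector space of finite-risk scorers, second derivatives, or monotonicity of the loss (§4).
- We solve the $p$-norm push with one application of Jensen's inequality (§5). This replaces the computation of a functional derivative, the resulting implicit equation, and the verification of a candidate solution.
- We read off the equivalence of the four risks on an arbitrary instance space (§6).

| Setting | Conclusion | Here | MW |
|---|---|---|---|
| 0-1 loss | $s$ is optimal iff $\eta$ is a non-decreasing function of $s$ | Prop. 2 | Prop. 42 |
| Strictly proper composite loss, differentiable link $\Psi$, at least three instances | Optimal pair-scorers always decompose iff $\Psi$ is sigmoidal | Prop. 3 | Prop. 44 |
| Sigmoidal link, $0<\eta<1$ | The optimal scorers are $\Psi\circ\eta+b$ | Cor. 4 | Cor. 45 |
| Differentiable convex margin loss $\phi$, $\phi'(0)<0$ | $s$ is optimal iff $\eta=f_s\circ s$ and the loss derivative is integrable | Prop. 7 | Prop. 47 |
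| As above, $\phi$ strictly convex | Optimal scorers satisfy $s=f_s^{-1}\circ\eta$ | Cor. 8 | Cor. 48 |
| Exponential push, $p>0$, $0<\eta<1$ | The optimal scorers are $(\sigma^{-1}\circ\eta)/(p+1)+b$, and their difference is the optimal pair-scorer | Prop. 9 | Props. 54, 57 |
| Sigmoidal link, matching $p$, $0<\eta<1$ | Four risks give one pair-scorer | Cor. 10 | Prop. 66 |

*Table 1: The characterisation of Bayes-optimal scorers.*

## 2. Definitions and Notation

### 2.1 Distributions and Scorers

Let $\mathcal X$ be a measurable space with measurable singletons. A distribution $D$ on $\mathcal X\times\{\pm1\}$ has marginal $M$, class-probability function $\eta$, and base rate $\pi$, which we always take in $(0,1)$. Its class-conditional distributions are
$$dP=\frac{\eta}{\pi}\,dM,\qquad dQ=\frac{1-\eta}{1-\pi}\,dM .$$
Write $\sigma(v)=1/(1+e^{-v})$. When $0<\eta<1$, let $\rho=\sigma^{-1}\circ\eta$ be the log-odds.

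A *scorer* is a measurable $s:\mathcal X\to\mathbb R$, and a *pair-scorer* is a measurable $t:\mathcal X^2\to\mathbb R$. Relations between functions are understood almost everywhere with respect to $M$ or $M\times M$. A pair-scorer is *decomposable* if it has the form $\Delta s(x,x')=s(x)-s(x')$. By Fubini's theorem, $\Delta s$ determines $s$ up to an additive constant.

We twice use the fact that, for any scorer $s$ and finite measure $\mu$,
$$\mu(s\le s(x))>0\quad\text{for $\mu$-almost every }x. \tag{1}$$
Indeed, $J=\{v:\mu(s\le v)=0\}$ is a countable union of half-lines $(-\infty,v]$ with $v\in J$, so $\mu(s\in J)=0$.

### 2.2 Losses and Risks

A *loss* is a pair of measurable functions $\ell_1,\ell_{-1}:\mathbb R\to[0,\infty)$. A *margin loss* has $\ell_y(v)=\phi(yv)$. The 0-1 loss is the margin loss $\phi(v)=\mathbf 1[v<0]+\frac12\mathbf 1[v=0]$.

A loss is *strictly proper composite*, with injective link $\Psi:(0,1)\to\mathbb R$, if for each $u\in(0,1)$ the only minimiser of
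$$v\mapsto u\,\ell_1(v)+(1-u)\,\ell_{-1}(v)$$
on $\mathbb R$ is $\Psi(u)$. This is the form in which MW use the notion (their Equation 44). The link is *sigmoidal* if $\Psi=\sigma^{-1}/a$ for some $a\ne0$.

The classification, pairwise, bipartite and push risks are
$$
\begin{aligned}
\mathbb L(s)&=\int \big[\eta\,\ell_1(s)+(1-\eta)\,\ell_{-1}(s)\big]\,dM,\\
\mathbb L_{\rm Pair}(t)&=\mathbb E_{X\sim P,\,X'\sim Q}\,\frac{\ell_1(t(X,X'))+\ell_{-1}(t(X',X))}{2},\\
\mathbb L_{\rm BR}(s)&=\mathbb L_{\rm Pair}(\Delta s),\\
\mathrm{Push}_p(t)&=\mathbb E_{X'\sim Q}\left[\Big(\mathbb E_{X\sim P}\,\frac{e^{-t(X,X')}+e^{t(X',X)}}{2}\Big)^{p}\right].
\end{aligned}
$$
The last is the symmetrised form analysed in MW's §9.5.1. For $t=\Delta s$, it is the $p$-norm push of Rudin (2009) with exponential loss.

Each risk is finite at the zero function, and hence at any minimiser. So if one measurable function minimises the integrand of a risk pointwise, the minimisers of that risk are exactly the functions that do so almost everywhere.

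For sigmoidal links and for the push, we assume $0<\eta<1$. Appendix A shows that otherwise these risks have no minimisers.

## 3. Optimal Scorers: Decomposable Case

This section rests on the following identity.

**Lemma 1.** *Let $\alpha=\eta(x)(1-\eta(x'))$ and $\beta=\eta(x')(1-\eta(x))$. For any loss and pair-scorer,*
$$\mathbb L_{\rm Pair}(t)=\frac1{2\pi(1-\pi)}\iint\big[\alpha\,\ell_1(t(x,x'))+\beta\,\ell_{-1}(t(x,x'))\big]\,dM(x)\,dM(x'). \tag{2}$$
*Moreover $\alpha-\beta=\Delta\eta$, and $\alpha/\beta=e^{\Delta\rho}$ when $0<\eta<1$.*

**Proof.** Insert the densities of $P$ and $Q$, and swap $x$ with $x'$ in the term containing $\ell_{-1}$. The last two identities follow from the definitions. ∎

### 3.1 The 0-1 Loss

**Proposition 2.** *For any $D$, a scorer $s$ minimises the 0-1 bipartite risk if and only if $\eta=f\circ s$ for some non-decreasing $f:\mathbb R\to[0,1]$.*

**Proof.** The integrand of (2) is $\alpha$ for $t<0$, is $\beta$ for $t>0$, and is their average for $t=0$. It is therefore minimised by $t=\Delta\eta$. Hence $s$ is optimal exactly when, for almost every pair,
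$$\eta(x)>\eta(x')\implies s(x)>s(x'). \tag{3}$$
This holds if $\eta=f\circ s$ with $f$ non-decreasing.

Conversely, let $f(v)$ be the essential supremum of $\eta$ on $\{s\le v\}$, or $0$ if that set is null. Then $f$ is non-decreasing, and (3) gives $f\circ s\le\eta$. Applying (1) to the restriction of $M$ to $\{\eta>r\}$, for each rational $r$, gives $f\circ s\ge\eta$. ∎

### 3.2 Strictly Proper Composite Losses

**Proposition 3.** *Let $\mathcal X$ have at least three points, and let $\ell$ be strictly proper composite with differentiable link $\Psi$. Every minimiser of $\mathbb L_{\rm Pair}$ is decomposable, for every $D$, if and only if $\Psi$ is sigmoidal.*

**Proof.** Put $g=\Psi\circ\sigma$. When $0<\eta<1$, the integrand of (2) is uniquely minimised at $\Psi(\alpha/(\alpha+\beta))$. The only minimiser of $\mathbb L_{\rm Pair}$ is thus
$$t^*=g\circ\Delta\rho. \tag{4}$$
If $\Psi=\sigma^{-1}/a$, then $t^*=\Delta(\rho/a)$ is decomposable. For all other $D$ there is no minimiser (Appendix A).

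Conversely, fix $u,v\in\mathbb R$, and let $M$ be uniform on three points with log-odds $u+v$, $v$ and $0$. Decomposability gives $t^*(x_1,x_3)=t^*(x_1,x_2)+t^*(x_2,x_3)$, that is,
$$g(u+v)=g(u)+g(v).$$
So $g(0)=0$, and differentiating in $v$ at $0$ gives $g'(u)=g'(0)$. Thus $g$ is linear, with nonzero slope because $\Psi$ is injective. ∎

**Corollary 4.** *Let $\ell$ be strictly proper composite with $\Psi=\sigma^{-1}/a$, and let $0<\eta<1$. The minimisers of $\mathbb L_{\rm BR}$ are exactly $\Psi\circ\eta+b$, $b\in\mathbb R$. If $a>0$, they also minimise the 0-1 bipartite risk.*

**Proof.** By (4), which holds on any $\mathcal X$, we have $\mathbb L_{\rm Pair}(\Delta s)\ge\mathbb L_{\rm Pair}(\Delta(\rho/a))$, with equality exactly when $\Delta s=\Delta(\rho/a)$. For $a>0$, these scorers satisfy (3). ∎

### 3.3 Relation to Existing Work

Proposition 2 is classical. The additive functional equation is due to Uematsu and Lee (2017), and MW extended it to proper composite losses. Gao and Zhou (2015) use the pointwise argument for the exponential and logistic losses. The identity $\alpha/\beta=e^{\Delta\rho}$ is MW's Lemma 37, and reappears in preference learning (Pukdee et al., 2026).

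We claim no new idea in this section. Working directly from (2) merely dispenses with the auxiliary distribution on pairs, the separate results on constrained minimisers, and the cited solution of Cauchy's equation.

## 4. Optimal Scorers: Non-Decomposable Case

Throughout this section, $\ell$ is a margin loss with $\phi$ convex and differentiable, and $\phi'(0)<0$. We do not require $\phi$ to be monotone. Thus $w=-\phi'$ is non-increasing, and $w(0)>0$.

Given a scorer $s$, let $X\sim P$ and $X'\sim Q$ be independent, and put
$$Z=s(X)-s(X'),\qquad W=w(Z).$$
Then $\mathbb L_{\rm BR}(s)=\mathbb E\,\phi(Z)$. We abbreviate $\Delta h(X,X')$ to $\Delta h$.

### 4.1 Balanced Scorers

Call $s$ *balanced* if $W$ is integrable and $\mathbb E[W\Delta h]=0$ for every bounded scorer $h$. Equivalently, the two marginals of $P\times Q$, reweighted by $W$, coincide.

**Lemma 5.** *A scorer minimises $\mathbb L_{\rm BR}$ if and only if it is balanced.*

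**Proof.** ($\Rightarrow$) For bounded $h$, compare $s$ with $(1-\epsilon)s+\epsilon h$. By optimality, the quotient
$$\frac{\phi(Z+\epsilon(\Delta h-Z))-\phi(Z)}{\epsilon},\qquad 0<\epsilon\le1,$$
has nonnegative mean. It is integrable at $\epsilon=1$, and by convexity it decreases to $W(Z-\Delta h)$ as $\epsilon\downarrow0$. By monotone convergence, this limit is integrable with nonnegative mean.

Taking $h=0$ shows that $WZ$ is integrable. So is $W$, because $w$ is bounded on $[-1,1]$. The linear functional $h\mapsto\mathbb E[W\Delta h]$ is then bounded above by $\mathbb E[WZ]$, and so it is zero.

($\Leftarrow$) Let $h$ be any scorer, and let $h_n$ be $h$ clipped to $[-n,n]$. Then $\Delta h_n=\theta_n\Delta h$, where $\theta_n\in[0,1]$ and $\theta_n\to1$ pointwise. Multiplying the tangent inequality $\phi(Z)-W\Delta h\le\phi(Z+\Delta h)$ by $\theta_n$, and using $\phi\ge0$, gives
$$\theta_n\phi(Z)-W\Delta h_n\le\phi(Z+\Delta h).$$
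By balance, $\mathbb E[\theta_n\phi(Z)]\le\mathbb L_{\rm BR}(s+h)$. Fatou's lemma yields $\mathbb L_{\rm BR}(s)\le\mathbb L_{\rm BR}(s+h)$. ∎

### 4.2 The Distribution-Dependent Link

Define
$$A_s(v)=(1-\pi)\,\mathbb E\,w(v-s(X')),\qquad B_s(v)=\pi\,\mathbb E\,w(s(X)-v),\qquad f_s=\frac{B_s}{A_s+B_s}.$$
The function $f_s$ is MW's $f_{D,s}$.

Let $I_s$ be the set of $v$ at which $A_s(v)$ and $B_s(v)$ are either both finite and positive, or one is zero and the other positive. In the second case we allow the positive value to be $+\infty$, and read $f_s(v)$ as $0$ or $1$.

The next lemma keeps the denominator of $f_s$ nonzero. It is trivial if $\phi'<0$ everywhere, and is needed only for losses such as the square loss.

**Lemma 6.** *If $s$ is balanced, then $B_s(s(x))\in(0,\infty]$ for $P$-almost every $x$, and $A_s(s(x))\in(0,\infty]$ for $Q$-almost every $x$.*

**Proof.** Fix $v$ with $P(s\le v)>0$, and let $h=\mathbf 1[s\le v]$. Then
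$$h(X')\,w(s(X)-v)\ \ge\ w(0)\,h(X)-W\Delta h. \tag{5}$$
Indeed, for $(h(X),h(X'))=(0,0),(1,1),(1,0),(0,1)$, this reads respectively
$$0\ge0,\qquad w(s(X)-v)\ge w(0),\qquad w(Z)\ge w(0),\qquad w(s(X)-v)\ge w(Z),$$
and each holds because $w$ is non-increasing.

The right side of (5) is integrable with mean $w(0)P(s\le v)>0$. The left side therefore has a well-defined positive mean. By independence, so does $w(s(X)-v)$, and $B_s(v)>0$. By (1), this applies to $v=s(x)$ for $P$-almost every $x$.

Replacing $(P,Q,s)$ by $(Q,P,-s)$ preserves balance, and gives the claim for $A_s$. ∎

**Proposition 7.** *Let $\phi\ge0$ be convex and differentiable with $\phi'(0)<0$. For any $D$, a scorer $s$ minimises $\mathbb L_{\rm BR}$ if and only if*
$$\mathbb E|\phi'(s(X)-s(X'))|<\infty\qquad\text{and}\qquad\eta=f_s\circ s.$$
*The first condition is automatic if $\phi'$ is bounded or $D$ has finite support. Any minimiser takes values in $I_s$ almost everywhere.*

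**Proof.** If $W$ is integrable and $h$ is bounded, Fubini's theorem gives
$$\pi(1-\pi)\,\mathbb E[W\Delta h]=\int h\,\big[\eta\,A_s(s)-(1-\eta)\,B_s(s)\big]\,dM .$$
Here both terms in the bracket are integrable, and a term with zero coefficient is read as zero. Taking $h$ to be the sign of the bracket, Lemma 5 shows that $s$ is optimal exactly when $W$ is integrable and
$$\eta\,A_s(s)=(1-\eta)\,B_s(s). \tag{6}$$

The equation $\eta=f_s\circ s$ implies (6). Conversely, for optimal $s$, Lemma 6 and (6) give the following almost everywhere:

- where $0<\eta<1$, both $A_s(s)$ and $B_s(s)$ are finite and positive;
- where $\eta=1$, we have $A_s(s)=0<B_s(s)$;
- where $\eta=0$, we have $B_s(s)=0<A_s(s)$.

In each case $s\in I_s$ and $\eta=f_s\circ s$. ∎

**Corollary 8.** *Under the hypotheses of Proposition 7, let $s$ be a minimiser. Then $f_s$ is non-decreasing on $I_s$, and $s$ minimises the 0-1 bipartite risk. If $\phi$ is strictly convex, then $f_s$ is strictly increasing on $I_s$, and $s=(f_s|_{I_s})^{-1}\circ\eta$.*

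**Proof.** Since $w$ is non-increasing, $A_s$ is non-increasing and $B_s$ is non-decreasing. Hence the odds $f_s/(1-f_s)=B_s/A_s$ are non-decreasing on $I_s$, and (3) holds.

If $\phi$ is strictly convex, then $A_s$ and $B_s$ are strictly monotone wherever finite. For $v<v'$ in $I_s$, this forces $A_s(v)>0$ and $B_s(v')>0$. So $f_s(v)<f_s(v')$ if $B_s(v)=0$ or $A_s(v')=0$. Otherwise all four values are finite and positive, and the odds strictly increase. ∎

### 4.3 Relation to Existing Work

The first-order condition (6) goes back to Uematsu and Lee (2017), and its expression as a link is due to MW. They assume bounded $\phi'$ or finite support, and suggest in their footnote 18 that this can be relaxed. Their proof that $f_s$ is invertible differentiates a quotient of expectations, using $\phi''$ and monotonicity of $\phi$.

Gao and Zhou (2015) prove AUC-consistency for non-increasing $\phi$. Their statement also covers minimising sequences, which ours does not. Gao et al. (2013) treat the square loss by explicitly solving a linear system on a finite space. For exact minimisers, inequality (5) replaces that computation for every loss considered here.

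The two devices in Lemma 5 are standard. Monotone convergence along a segment is familiar from information projections (Csiszár, 1975), and clipping is the usual way to pass from bounded to unbounded test functions.

Two remarks reconcile our hypotheses with MW's.

First, a strictly proper composite $\phi$ has $\phi'(0)\neq0$, since otherwise $0$ would minimise every conditional risk. If $\phi'(0)>0$, replacing $\phi(v)$ by $\phi(-v)$ and $s$ by $-s$ preserves both the risk and the equation $\eta=f_s\circ s$. So their Proposition 47 follows in full. The ranking is then reversed, so the 0-1 optimality in their Corollary 48 requires $\phi'(0)<0$. We need no further condition on the zeros of $\phi'$.

Second, if $\phi'<0$ everywhere, then $I_s=\mathbb R$ under MW's hypotheses. For non-monotone losses, invertibility on all of $\mathbb R$ can fail. Take $\phi(v)=e^{-v}+v/2$, a single instance with $\eta=1/2$, and $s=0$. Then
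$$f_s(v)=\frac{e^v-1/2}{e^v+e^{-v}-1}$$
is continuous, equals $1$ at $\log2$, and tends to $1$ at $+\infty$, so it is not injective. This is why Corollary 8 inverts $f_s$ on $I_s$.

## 5. Optimal Scorers for the $p$-Norm Push

The push has no pointwise form like (2). However, reweighting by the candidate optimum makes the positive and negative instances identically distributed, and we can then swap them again.

**Proposition 9.** *Let $\mathcal X$ be arbitrary, $0<\eta<1$ and $p>0$. Put $s^*=\rho/(p+1)$. The only minimiser of $\mathrm{Push}_p$ over all pair-scorers is $\Delta s^*$. Hence the minimisers of $s\mapsto\mathrm{Push}_p(\Delta s)$ are exactly $s^*+b$, $b\in\mathbb R$.*

**Proof.** We have
$$\eta\,e^{-s^*}=(1-\eta)\,e^{ps^*}=\eta^{p/(p+1)}(1-\eta)^{1/(p+1)}\in(0,1).$$
So there are constants $c_1,c_2\in(0,\infty)$, and a probability measure $\nu$ with the same null sets as $M$, such that
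$$e^{-s^*}dP=c_1\,d\nu,\qquad e^{ps^*}dQ=c_2\,d\nu .$$

Write any pair-scorer as $t=\Delta s^*+h$. Draw $X,X'$ independently from $\nu$. Let $T$ equal $-h(X,X')$ or $h(X',X)$, according to an independent fair coin. Substituting into the definition gives
$$\mathrm{Push}_p(t)=c_1^p c_2\;\mathbb E\big[\,\mathbb E[e^T\mid X']^{\,p}\,\big].$$

Swapping $X$ with $X'$ and reversing the coin turns $T$ into $-T$, so $T$ is symmetric. Let $r=\min(p,1)$. Apply Jensen's inequality to the outer expectation if $p\ge1$, and to the inner one if $p<1$:
$$\mathbb E\big[\,\mathbb E[e^T\mid X']^{\,p}\,\big]\ \ge\ \big(\mathbb E\,e^{rT}\big)^{p/r}=\big(\mathbb E\cosh(rT)\big)^{p/r}.$$
The right side exceeds $1$ unless $h=0$ almost everywhere, and in that case the left side equals $1$. ∎

### 5.1 Relation to Existing Work

MW derive an implicit equation for general push risks (their Proposition 53), and check that $\Delta s^*$ solves it. For exponential loss their argument requires finite $\mathcal X$, an assumption they suspected to be unnecessary. Proposition 9 confirms this. We neither use nor reprove the general implicit equation.

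Ertekin and Rudin (2011) relate the push to a classification risk for linear scorers. For decomposable pair-scorers, the push factorises as $(\mathbb E_Pe^{-s})^p\,\mathbb E_Qe^{ps}$, and Hölder's inequality is an equally short route. In that case, the optimal value and an optimiser also follow from the variational formula for the Rényi divergence of order $p/(p+1)$ (Birrell et al., 2021, Theorem 3.1 and Corollary 3.2). Our $\nu$ is the geometric mixture familiar from that setting. For general pair-scorers the risk does not factorise, and we have not seen the symmetry argument above elsewhere.

## 6. Four Risks With a Common Minimiser

**Corollary 10.** *Let $\mathcal X$ be arbitrary and $0<\eta<1$. Let $\ell$ be strictly proper composite with $\Psi=\sigma^{-1}/a$. Each of the following produces the pair-scorer $\Delta\rho/a$, and no other:*

1. *minimising $\mathbb L$ and applying $\Delta$;*
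2. *minimising $\mathbb L_{\rm BR}$ and applying $\Delta$;*
3. *minimising $\mathbb L_{\rm Pair}$;*
4. *when $a>1$, minimising $\mathrm{Push}_{a-1}$, over either decomposable or arbitrary pair-scorers.*

**Proof.** The integrand of $\mathbb L$ is uniquely minimised by $\Psi\circ\eta=\rho/a$. The other three claims are Corollary 4, Equation (4) and Proposition 9. ∎

## 7. Conclusion and Future Work

The equivalence of the four risks needs only a swap of two instances and Jensen's inequality. For differentiable convex margin losses with $\phi'(0)<0$, equality of two marginals identifies the optimal scorers, and monotonicity of $\phi'$ orders them correctly.

We leave one question open. Proposition 7 shows that integrability of the loss derivative is necessary for optimality. We do not know whether, for unbounded $\phi'$ and infinite support, it already follows from $\eta=f_s\circ s$.

## Appendix A. Class-Probabilities Equal to Zero or One

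**Lemma 11.** *Suppose $\eta\in\{0,1\}$ on a set of positive $M$-measure. Then $\mathbb L$, $\mathbb L_{\rm BR}$ and $\mathbb L_{\rm Pair}$ have no minimiser for any strictly proper composite loss with sigmoidal link. Neither does $\mathrm{Push}_p$ for $p>0$, over decomposable or arbitrary pair-scorers.*

**Proof.** For $u<u'$ in $(0,1)$, put $d_y=\ell_y(\Psi(u'))-\ell_y(\Psi(u))$. The affine function $c\mapsto c\,d_1+(1-c)\,d_{-1}$ is positive at $u$ and negative at $u'$. Hence $d_1<0<d_{-1}$. For $a>0$, it follows that $\ell_1$ is strictly decreasing and $\ell_{-1}$ is strictly increasing on $\mathbb R$. The exponential loss has the same property.

Let $h=\mathbf 1[\eta=1]-\mathbf 1[\eta=0]$. Then $h\ge0$ almost surely under $P$, and $h\le0$ almost surely under $Q$. At least one of these inequalities is strict with positive probability. Adding $h$ to a scorer, or $\Delta h$ to a pair-scorer, therefore strictly lowers any finite value of these risks. For $a<0$, use $-h$. ∎
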